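# Ill-Conditioned Multivariate Regression and Precision Matrix Estimation via Pooling Unrelated Responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that sparse regressions sharing nothing but their design are computationally easier to solve together than one at a time. Each of $m$ responses depends on an arbitrary set of $k$ out of $d$ Gaussian predictors, whose unknown covariance has condition number $\tau$. The squared error of the Lasso can exceed the minimax rate by a factor of order $\tau^2$. We give a hard thresholding algorithm that removes this factor once $m$ is polynomially large in $d$. With $n\gtrsim\tau k\log d$ observations and any fixed $\varepsilon>0$, it runs in polynomial time and is minimax optimal up to a factor $O(n^\varepsilon)$. With quasi-polynomial time and $m$, it is optimal up to a constant. Its residuals yield a precision matrix estimator whose error is also free of $\tau$. In contrast, if sparse PCA with a negative spike is hard, no efficient estimator avoids the factor $\tau^2$ when $mk\le d$ and $k$ is polynomially larger than $\sqrt n$. The minimax rate per response does not depend on $m$, so the gain is purely computational.

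## 1 Introduction

Multivariate regression relates many responses to one set of predictors, as when thousands of gene expression levels are regressed on the same genotypes. With $n$ observations, the model is

$$Y=XW^*+E, \tag{1.1}$$

where $X\in\mathbb R^{n\times d}$, $Y\in\mathbb R^{n\times m}$, and the rows of $E$ are Gaussian with covariance $\Sigma^*\preceq\nu I$ and precision matrix $\Omega^*$. Every column of $W^*$ has at most $k$ nonzero entries. We assume no relation among the columns or their supports.

Suppose that the predictors have an unknown covariance $\Sigma_X$ with spectrum in $[1/\tau,1]$, and that the diagonal entries of $\Sigma_X^{-1}$ are at most $\theta$. For $n\gtrsim\tau k\log d$, the squared error per response is of order

$$\tau^2\,\frac{\nu k\log(dm)}{n}\ \ \text{(Lasso bound)},\qquad\qquad \theta\,\frac{\nu k\log(d/k)}{n}\ \ \text{(minimax rate)}. \tag{1.2}$$

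One can always take $\theta=\tau$, but $\theta$ can be much smaller. For example, $\theta=2$ works for $\Sigma_X=I-(1-1/\tau)bb^\top$ whenever the unit vector $b$ is spread evenly over at least $\tau$ predictors.

Chen and Gu (2016) estimate $W^*$ and $\Omega^*$ jointly by gradient descent with hard thresholding. They argue in their Remark 4.5 that this improves on the Lasso by removing the dependence on $\tau$. However, their bound is divided by $1-\sqrt\rho$, and their contraction factor $\rho$ is at least $1-O(1/\tau)$. Later hardness results for a single response suggest that the dependence on $\tau$ is a computational barrier. It has thus remained unclear whether an efficient algorithm can escape it by treating the responses jointly.

We prove that it can, provided there are enough responses.

1. **Many responses.** If $m\ge n^2(d/k)^{1/\varepsilon}\log n$, a polynomial-time algorithm attains the minimax rate in (1.2) up to a factor $O(n^\varepsilon/\varepsilon)$, for every $W^*$ and $\Sigma_X$. It converges linearly from zero and uses no resampling. The resulting estimator of $\Omega^*$ also has a rate free of $\tau$. These results are unconditional.
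2. **Few responses.** Under a published hardness assumption, for $k\ge n^{1/2+\varepsilon}$, efficient estimators have worst-case total squared error at least $\tau^2\min\{mk,d\}/n^{1+\varepsilon}$, even when $\theta=\nu=3$. So the Lasso is essentially the best efficient estimator when $mk\le d$.

For instance, let $k=n^{0.6}$, $\tau=n^{0.3}$, $d=n^2$ and $\theta=\nu=3$. Up to factors $n^{\varepsilon}$, the squared error per response is as follows.

| | $m\le d/k$ | $m$ a large power of $n$ |
|---|---|---|
| Unlimited computation | $n^{-0.4}$ | $n^{-0.4}$ |
| Polynomial time | $n^{0.2}$ (under the assumption) | $n^{-0.4}$ |

This is a computational analogue of Stein's (1956) phenomenon. It occurs even when the errors of different responses are independent.

Section 2 reviews earlier work. Section 3 describes the algorithm, Section 4 states the theory, and Section 5 proves it from lemmas established in the appendix. Section 6 concludes.

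**Notation.** $C,c,C_0,C_1,\dots$ are positive absolute constants, and $C,c$ may change between lines. For $v\in\mathbb R^d$, let $\|v\|_{(2k)}=\max_{|S|\le 2k}\|v_S\|_2$. Its dual $\|v\|_*$ is the $2k$-support norm of Argyriou et al. (2012). The unit ball of $\|\cdot\|_*$ is the convex hull of the $2k$-sparse Euclidean unit vectors, and $\|v\|_*=\|v\|_2$ for $2k$-sparse $v$. The columns of a matrix $V$ are written $v_j$. For a vector norm $\|\cdot\|_\square$, let $\|V\|_{\square,q}=(\sum_j\|v_j\|_\square^q)^{1/q}$. The operator $\mathrm{HT}_k$ keeps the $k$ entries of largest magnitude in each column and sets the others to zero.

## 2 Related Work

Joint estimation of $W^*$ and $\Omega^*$ goes back to Rothman et al. (2010). Finite-sample guarantees for (1.1) and its variants were given by Chen and Gu (2016), Chen and Banerjee (2017) and Molstad (2022). Like the bounds for the Lasso (Bickel et al., 2009; Raskutti et al., 2010) and iterative hard thresholding (Jain et al., 2014), they deteriorate with the restricted eigenvalue of the design. Multi-task methods gain from many responses by assuming shared or overlapping supports (Lounici et al., 2009; Jalali et al., 2011). We make no such assumption.

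The closest positive results come from debiasing (Javanmard and Montanari, 2014, 2018), where the diagonal of $\Sigma_X^{-1}$ governs the error. That approach needs $\Sigma_X^{-1}$ to be known or estimable, or else $k\ll\sqrt n/\log d$. Preconditioned and rescaled Lasso methods require structure in $\Sigma_X$ (Kelner et al., 2021, 2024), and Chandrasekaran et al. (2025) require a random support. For arbitrary supports with $k\gg\sqrt n$ and an unknown unstructured $\Sigma_X$, we know of no earlier efficient estimator that improves the factor $\tau^2$, for any $m$.

Barriers for a single response were established by Zhang et al. (2014), Gupte et al. (2024) and Lin et al. (2026). Buhai et al. (2024) and Kelner et al. (2024), building on Bresler et al. (2018), reduce sparse PCA with a negative spike to regression by treating one coordinate as the response. Our lower bound uses their idea and hides one such instance among many simulated ones.

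The semidefinite relaxation of moments that we use is due to Barak et al. (2012). Hopkins and Li (2018) and Kothari et al. (2018) showed that it certifies the moments of Gaussian samples, and Lemma 5.2 is a version of that fact. Constraining residuals to look like noise is the principle of the Dantzig selector (Candès and Tao, 2007). Our new step is to impose the moment constraint *across responses*, which enforces the effect of a debiasing matrix that is never computed.

## 3 The Proposed Algorithm

Let $R=Y-XW$ be the residual matrix of a candidate $W$. The Dantzig selector requires $X^\top R/n$ to be small, which barely detects errors along the small eigenvectors of $\Sigma_X$. It would be better to require that $MR$ be small, where $M=\Sigma_X^{-1}X^\top/n$. But $M$ is unknown.

We therefore test every direction $u\in\mathbb R^n$ at once. For a single response this is useless, because the noise has a large projection on itself. With many responses, no direction is aligned with more than a small fraction of the noise columns. Hence $\sum_j\langle u,e_j\rangle^q$ is controlled for all unit $u$.

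To make this condition tractable, fix an even integer $q=2p$. Let $\mathcal P_q$ be the set of linear functionals $\tilde{\mathbb E}$ on homogeneous polynomials of degree $q$ in $u\in\mathbb R^n$ such that $\tilde{\mathbb E}\|u\|_2^q=1$ and $\tilde{\mathbb E}f^2\ge0$ for every homogeneous $f$ of degree $p$. Define

$$N_q(R)=\max_{\tilde{\mathbb E}\in\mathcal P_q}\Big(\sum_{j=1}^m\tilde{\mathbb E}\langle u,r_j\rangle^q\Big)^{1/q}. \tag{3.1}$$

By Lemma 5.1 below, $N_q$ is a norm. It is computed, along with a subgradient, by a semidefinite program over $n^p\times n^p$ matrices. Algorithm 1 alternates between projecting onto the residual constraint and hard thresholding.

---
**Algorithm 1** Pooled Moment Projection with Hard Thresholding

1. **Input:** sparsity $k$, even order $q$, radius $\lambda_1$, number of iterations $T$. Set $W^{(0)}=0$.
2. **For** $t=0,\dots,T-1$:
$$W^{(t+0.5)}\in\operatorname*{argmin}_W\big\{\|W-W^{(t)}\|_{*,q}:\ N_q(Y-XW)\le\lambda_1\big\},\qquad W^{(t+1)}=\mathrm{HT}_k\big(W^{(t+0.5)}\big).$$
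3. **Output:** $\widehat W=W^{(T)}$.
---

Each projection is a convex program. On the event of Lemma 5.2, its feasible set contains the Frobenius ball of radius $\lambda_1/(2\|X\|_2)$ around $W^*$. The ellipsoid method therefore solves it in time polynomial in $n^q$, $d$, $m$ and the logarithms of the scale and accuracy parameters. We analyze exact solutions. Numerical errors enter the recursion of Lemma 5.4 additively.

Algorithm 2 estimates $\Omega^*$ from the residuals. Its mixed-norm penalty tolerates a small fraction of poorly fitted responses.

---
**Algorithm 2** Precision Matrix Estimation

1. **Input:** $\widehat W$, column sparsity $k'$, parameters $\nu,\lambda_2,T$. Set $S=(Y-X\widehat W)^\top(Y-X\widehat W)/n$ and $\Omega^{(0)}=I$.
2. **For** $t=0,\dots,T-1$:
$$\Omega^{(t+0.5)}=\operatorname*{argmin}_{I/\nu\preceq\Omega\preceq\nu I}\big\{-\log|\Omega|+\operatorname{tr}(S\Omega)+\lambda_2\|\Omega-\Omega^{(t)}\|_{1,2}\big\},\qquad\Omega^{(t+1)}=\mathrm{HT}_{k'}\big(\Omega^{(t+0.5)}\big).$$
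3. **Output:** $\widehat\Omega=\Omega^{(T-0.5)}$.
---

## 4 Main Theory

Throughout, the columns of $W^*$ are $k$-sparse and $d\ge 8k$.

**Assumption 4.1.** The rows of $E$ are i.i.d. $N(0,\Sigma^*)$ and independent of $X$, with $I/\nu\preceq\Sigma^*\preceq\nu I$.

**Assumption 4.2.** The rows of $X$ are i.i.d. $N(0,\Sigma_X)$, with $I/\tau\preceq\Sigma_X\preceq I$ and $\max_i(\Sigma_X^{-1})_{ii}\le\theta$, where $1\le\theta\le\tau$.

Algorithm 1 does not use $\Sigma_X$, $\tau$ or $\theta$. Define

$$\bar m=\max\{m,\ n^{q/2}\log n\},\qquad\Gamma=q\Big(\frac{d\,\bar m}{k\,m}\Big)^{2/q},\qquad\alpha=\sqrt{\frac{\theta\nu k\,\Gamma}{n}},\qquad R_0=\max_j\|w_j^*\|_2 .$$

**Theorem 4.3.** Under Assumptions 4.1 and 4.2, suppose that

$$n\ge C_0(\tau k\log d+\log m). \tag{4.1}$$

Let $q\ge2$ be even and $\lambda_1=C_1\sqrt{\nu q}\,\bar m^{1/q}$. With probability at least $1-1/d-1/n$, Algorithm 1 satisfies, for all $t\ge0$,

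$$\frac{\|W^{(t)}-W^*\|_F}{\sqrt m}\le\frac{\|W^{(t)}-W^*\|_{2,q}}{m^{1/q}}\le\underbrace{2^{-t}R_0}_{\text{optimization error}}+\underbrace{C\alpha}_{\text{statistical error}}. \tag{4.2}$$

Neither term in (4.2) involves $\tau$. From now on we take $T\ge\log_2(R_0/\alpha)$.

**Corollary 4.4.** On the event of Theorem 4.3, the following hold.

(i) Fix $\varepsilon\in(0,1]$, and let $q$ be the smallest even integer with $q\ge4$ and $(d/k)^{2/q}\le n^\varepsilon$. If $m\ge n^2(d/k)^{1/\varepsilon}\log n$, then
$$\frac1m\|\widehat W-W^*\|_F^2\le\frac{Cn^\varepsilon}{\varepsilon}\cdot\frac{\theta\nu k\log(d/k)}{n}.$$
Here $n^q\le n^4d^{2/\varepsilon}$, so the algorithm runs in polynomial time.

(ii) If $q=2\lceil\log(d/k)\rceil$ and $m\ge n^{q/2}\log n$, the same bound holds without the factor $n^\varepsilon/\varepsilon$, in quasi-polynomial time.

**Theorem 4.5.** In the setting of Theorem 4.3, let $q\ge4$ and let the columns of $\Omega^*$ be $k'$-sparse. Take $\lambda_2=C_2\sqrt m\,\big(\nu\sqrt{\log(mn)/n}+\alpha^2\big)$. With probability at least $1-1/d-2/n$,

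$$\frac{\|\widehat\Omega-\Omega^*\|_F}{\sqrt m}\le2^{-T}\nu+C\nu^3\sqrt{k'}\bigg(\sqrt{\frac{\log(mn)}{n}}+\frac{\theta k\,\Gamma}{n}\bigg). \tag{4.3}$$

The next result shows that Corollary 4.4 has the right benchmark, and that more responses do not change that benchmark.

**Proposition 4.6.** Under Assumptions 4.1 and 4.2 and (4.1), for every $m\ge1$, some estimator satisfies $\|\widehat W-W^*\|_F^2\le C\theta\nu mk\log(d/k)/n$ with probability at least $3/4$ in every model. No estimator does so with $C$ replaced by a sufficiently small $c$.

Our computational lower bounds rest on the following testing problem. We observe $n$ i.i.d. vectors in $\mathbb R^{1+D}$. In the *null* case their law is $N(0,I)$. In the *planted* case it is $N(0,I-\beta bb^\top)$, where $b=(-1,\xi)/\sqrt{g+1}$ and $\xi$ is uniform among vectors in $\{0,\pm1\}^D$ with $g$ nonzero entries.

**Assumption 4.7.** Fix $\delta\in(0,0.1]$. Suppose that $g\le D\le n^{O(1)}$, $n=o(\min\{D,g^{2-\delta}\})$ and $0<\beta\le1-n^{-O(1)}$. Then no algorithm running in time $\exp(n^{o(1)})$ distinguishes the two cases with error probability $o(1)$.

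This is a special case of Assumption 1.4 of Buhai et al. (2024), who support it with low-degree and statistical query lower bounds. It is used only in the next two results.

**Theorem 4.8.** Suppose Assumption 4.7 holds, and fix $\varepsilon\in(0,0.1]$. Let $n\to\infty$ with $k\ge n^{1/2+\varepsilon}$, $d\ge n^{1+\varepsilon}$, $dm\le n^{O(1)}$, $\tau\ge16$ and (4.1). No estimator running in time $\exp(n^{o(1)})$ achieves either of the bounds

$$\|\widehat W-W^*\|_F^2\le\frac{\tau^2\min\{mk,d\}}{n^{1+\varepsilon}},\qquad\qquad\|\widehat\Omega-\Omega^*\|_F^2\le\frac{\tau^2\min\{m,d/k\}}{n^{1+\varepsilon}} \tag{4.4}$$

with probability $1-o(1)$, uniformly over models satisfying Assumptions 4.1 and 4.2 with $\theta=\nu=3$ and diagonal $\Sigma^*$.

**Proposition 4.9.** Suppose Assumption 4.7 holds, and fix $\varepsilon\in(0,0.1]$. Let $n^{1/2+\varepsilon}\le k\le n^{1-\varepsilon}$, $d\ge n^{1+\varepsilon}$ and $dm\le n^{O(1)}$. No polynomial-time estimator achieves $\|\widehat W-W^*\|_F^2\le mk/\log n$ with probability $1-o(1)$, uniformly over models with $\tau=k+1$ and $\theta=\nu=2$.

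**Remark 4.10.** These lower bounds show that three features of Corollary 4.4 are necessary.

- When $\tau$ is a power of $n$, an efficient estimator needs at least about $\tau^2d/k$ responses to approach the minimax rate.
- The guarantee cannot hold for each individual response, since a single hard response can be padded with pure noise responses.
- By Proposition 4.9, $\tau k$ in (4.1) cannot be replaced by a smaller power of $\tau k$, for any polynomial number of responses.

**Remark 4.11.** The same separation occurs for $\Omega^*$. Take $k=n^{1/2+\varepsilon}$, $k'=1$ and $\theta=\nu=3$, with $d$ and $m$ polynomial in $n$. The squared error per column is at least $\tau^2n^{-1-\varepsilon}$ for efficient estimators when $m\le d/k$. By (4.3) it is $n^{-1+O(\varepsilon)}$ when $m$ is as in Corollary 4.4(i).

## 5 Proof of the Main Theory

We first state the lemmas, whose proofs are in Appendix A. For $M\in\mathbb R^{d\times n}$ with rows $M_i$, put

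$$\kappa_q(M)=(2k)^{1/2-1/q}\Big(\sum_{i=1}^d\|M_i\|_2^q\Big)^{1/q}.$$

**Lemma 5.1.** $N_q$ is a norm and $N_q(R)\le\|R\|_F$. For all $M\in\mathbb R^{d\times n}$ and $R\in\mathbb R^{n\times m}$,
$$\|MR\|_{(2k),q}\le\kappa_q(M)\,N_q(R). \tag{5.1}$$

**Lemma 5.2.** Under Assumption 4.1 and (4.1), $N_q(E)\le\lambda_1/2$ with probability at least $1-1/n$.

Thus $W^*$ is feasible, and the one constraint in Algorithm 1 controls $MR$ for every $M$ simultaneously. It suffices that a good $M$ exists.

**Lemma 5.3.** Under Assumption 4.2 and (4.1), with probability at least $1-1/d$, the matrix $M=\Sigma_X^{-1}X^\top/n$ satisfies, for all $2k$-sparse $u,v\in\mathbb R^d$,

$$|u^\top(MX-I)v|\le\tfrac18\|u\|_2\|v\|_2, \tag{5.2}$$
$$\max_i\|M_i\|_2^2\le2\theta/n,\qquad\qquad\|Xv\|_2^2\le2n\|v\|_2^2. \tag{5.3}$$

**Lemma 5.4.** Let $X$ be any matrix, let $M$ be any matrix satisfying (5.2), and suppose $N_q(E)\le\lambda_1$. Then $\rho_t=\|W^{(t)}-W^*\|_{2,q}$ obeys
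$$\rho_{t+1}\le\tfrac12\rho_t+4\kappa_q(M)\lambda_1 .$$

Lemma 5.4 is deterministic. On every design, Algorithm 1 therefore performs as well as the best matrix $M$ allows.

**Lemma 5.5.** Let the columns of $\Omega^*$ be $k'$-sparse and $I/\nu\preceq\Omega^*\preceq\nu I$. Suppose $|\langle S-\Sigma^*,\Delta\rangle|\le\lambda_2\|\Delta\|_{1,2}$ for all symmetric $\Delta$. Then
$$\|\widehat\Omega-\Omega^*\|_F\le2^{-T}\nu\sqrt m+8\nu^2\lambda_2\sqrt{2k'}.$$

The last two lemmas serve the lower bounds. The first attaches several negative spikes to one response.

**Lemma 5.6.** Let $\zeta\in(0,1/8]$, $a=(1-\zeta)/g$ and $\beta=1-\zeta/(1+a)$. Given $\xi_1,\dots,\xi_L\in\{\pm1\}^g$, draw $y\sim N(0,1/(1+a))$. Given $y$, draw independent *blocks*
$$z_\ell\sim N(ay\,\xi_\ell,\ I-a\xi_\ell\xi_\ell^\top),\qquad \ell=1,\dots,L.$$
Let $z$ and $\xi$ denote the concatenations, and let $P_L=1+a+La^2g/\zeta$, so that $P_1=1+a/\zeta$. Then:

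(i) $(y,z_\ell)\sim N(0,I-\beta bb^\top)$ with $b=(-1,\xi_\ell)/\sqrt{g+1}$.

(ii) Given $z$, the law of $y$ is $N\big(a\,\xi^\top z/(\zeta P_L),\ 1/P_L\big)$.

(iii) $\zeta I\preceq\operatorname{Cov}(z)\preceq(1+L/g)I$, and the diagonal entries of $\operatorname{Cov}(z)^{-1}$ are at most $1+a/\zeta$.

**Lemma 5.7.** Write the input of the testing problem as $(\mathbf y,Z)\in\mathbb R^{n}\times\mathbb R^{n\times D}$. Suppose $\beta\ge7/8$, $g\to\infty$, $g\le k$ and $n\ge C_0k\log D$. Given a set $A\subseteq[D]$, which may depend on the input, answer "planted" exactly when $1\le|A|\le2k$ and $\lambda_{\min}(Z_A^\top Z_A/n)\le1/2$. Outside an event of probability $o(1)$:

- in the null case, the answer is correct for every $A$;
- in the planted case, it is correct whenever $|A|\le2k$ and $|A\cap\operatorname{supp}\xi|\ge0.96g$.

*Proof of Theorem 4.3.* Work on the events of Lemmas 5.2 and 5.3. The row bound in (5.3) gives

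$$\kappa_q(M)\le2\sqrt{\theta k/n}\,(d/k)^{1/q},\qquad\text{and hence}\qquad m^{-1/q}\kappa_q(M)\lambda_1\le2C_1\alpha. \tag{5.4}$$

Iterating Lemma 5.4 yields $\rho_t\le2^{-t}\rho_0+8\kappa_q(M)\lambda_1$, where $\rho_0\le m^{1/q}R_0$. This is the second inequality in (4.2). The first is the power mean inequality. □

*Proof of Corollary 4.4.* In (i), minimality of $q$ gives $n^{q/2}\le n^2(d/k)^{1/\varepsilon}$. Hence $\bar m=m$, $q\le C\log(d/k)/\varepsilon$ and $\Gamma\le qn^\varepsilon$. In (ii), $\bar m=m$ and $\Gamma\le eq$. □

*Proof of Theorem 4.5.* Stay on the same events. Let $v_j=\widehat w_j-w_j^*$, which is $2k$-sparse, and put
$$\gamma_j=\|X^\top e_j/n\|_{(2k)},\qquad\eta_j=\gamma_j^2+2\|v_j\|_2^2 .$$
Expanding $S$ and using (5.3),
$$\big|S_{jl}-e_j^\top e_l/n\big|\le\gamma_j\|v_l\|_2+\gamma_l\|v_j\|_2+2\|v_j\|_2\|v_l\|_2\le\eta_j+\eta_l .$$
By (5.3), the rows of $X^\top/n$ have squared norm at most $2/n\le2\theta/n$. So (5.4) also holds for $X^\top/n$, and (5.1) gives $(m^{-1}\sum_j\gamma_j^q)^{1/q}\le C\alpha$. Together with (4.2) and $q\ge4$, this implies $(m^{-1}\sum_j\eta_j^2)^{1/2}\le C\alpha^2$.

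Apply Lemma B.1 to each whitened pair of noise columns and take a union bound. With probability at least $1-1/n$, all entries of $E^\top E/n-\Sigma^*$ are at most $\eta_0=C\nu\sqrt{\log(mn)/n}$ in magnitude. For symmetric $\Delta$ with columns $\Delta_j$, Cauchy–Schwarz then gives
$$|\langle S-\Sigma^*,\Delta\rangle|\le\sum_{j,l}(\eta_0+\eta_j+\eta_l)|\Delta_{jl}|=\sum_j(\eta_0+2\eta_j)\|\Delta_j\|_1\le\lambda_2\|\Delta\|_{1,2}.$$
Lemma 5.5 now gives (4.3). □

*Proof of Proposition 4.6.* **Step 1: upper bound.** Ignoring computational cost, find from $X$ a matrix $M$ satisfying (5.2) and the row bound in (5.3). One exists with probability at least $1-1/d\ge7/8$. Let $\widehat w_j$ minimize $\|M(y_j-Xw)\|_{(2k)}$ over $k$-sparse $w$. Then
$$\tfrac78\|\widehat w_j-w^*_j\|_2\le\|MX(\widehat w_j-w_j^*)\|_{(2k)}\le2\|Me_j\|_{(2k)}.$$
For $q=2\lceil\log(d/k)\rceil$, the inequalities of Hölder and Jensen give
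$$\mathbb E\big[\|Me_j\|_{(2k)}^2\mid X\big]\le q\nu\,\kappa_q(M)^2\le C\theta\nu k\log(d/k)/n.$$
Sum over $j$ and apply Markov's inequality.

**Step 2: lower bound.** This is the standard Fano argument. Take $\Sigma_X=I/\theta$ and $\Sigma^*=\nu I$, and fix $k$ disjoint groups of $h=\lfloor d/k\rfloor\ge8$ predictors. For each of the $N=mk$ pairs of a group and a column, give $W^*$ one entry $\omega$ at an independent uniform position, where $\omega^2=\theta\nu\log h/(50n)$. Comparing with $W^*=0$ bounds the mutual information by $nN\omega^2/(2\theta\nu)=0.01N\log h$.

If $\|\widehat W-W^*\|_F^2<N\omega^2/8$, rounding recovers all but fewer than $N/4$ positions. A Hamming ball of radius $N/4$ in $[h]^N$ has at most $e^{0.563N}h^{N/4}\le h^{0.53N}$ points. By Lemma B.4, the success probability is at most
$$\frac{0.01N\log h+\log2}{0.47N\log h}<\frac34 .\qquad\square$$

*Proof of Theorem 4.8.* Put
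$$g=\lceil n^{1/2+\varepsilon/4}\rceil,\qquad\zeta=2/\tau,\qquad m'=\min\{m,\lfloor d/(2k)\rfloor\}\ge\tfrac14\min\{m,d/k\},$$
and take $a,\beta$ from Lemma 5.6. For large $n$ we have $\tau\le g\le k$ and $\tau k\le n\le g^2=o(n^{1+\varepsilon})$. Assumption 4.7 applies with $\delta=\varepsilon/2$ to any $D\in[d/2,d]$.

**Step 1: the models.** Let $1\le L\le k/g$. Generate up to $m'$ responses independently as in Lemma 5.6, each with its own $L$ blocks. Use these blocks, divided by $\sqrt2$, as predictors. Let all other predictors be independent $N(0,1/2)$ and all other responses independent $N(0,1)$.

We have $L/g\le1$ and $a/\zeta\le\tau/(2g)\le1/2$, so Lemma 5.6(iii) gives Assumption 4.2 with $\theta=3$. Also $La^2g/\zeta\le\tau k/(2g^2)\le1/2$, so $1\le P_L\le3$. By Lemma 5.6(ii), Assumption 4.1 holds with $\nu=3$ and diagonal $\Sigma^*$. The column of $W^*$ for a response with blocks is supported on those blocks, and its $Lg\le k$ nonzero entries have magnitude
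$$\mu=\frac{\sqrt2\,a}{\zeta P_L}\ge\frac{\tau}{5g}.$$

**Step 2: the coefficient matrix.** Let $L=\lfloor k/g\rfloor$ and $D=d-(m'L-1)g\ge d/2$. Given an input $(\mathbf y,Z)$, draw $(J,\Lambda)$ uniformly from $[m']\times[L]$ and build a data set as follows.

- Use $\mathbf y$ as response $J$ and $Z/\sqrt2$ as $D$ of the predictors. The input plays the role of block $\Lambda$ of response $J$.
- Simulate the other $L-1$ blocks of response $J$ from their conditional law given $\mathbf y$. Simulate the other responses in $[m']$ together with their blocks. All simulated signs are uniform, and all blocks are divided by $\sqrt2$.
- Fill the remaining $m-m'$ responses with noise, and permute the $d$ predictors uniformly at random.

Suppose the input is planted. By Lemma 5.6(i), the data follow a model from Step 1, with uniform signs and uniformly placed blocks. This joint law of model and data is the same for every value of $(J,\Lambda)$. Hence $(J,\Lambda)$ is independent of the model, the data and $\widehat W$.

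Assume the estimator achieves the first bound in (4.4). Since $\min\{mk,d\}\le8m'Lg$, its total squared error is at most
$$200\,\frac{g^2}{n^{1+\varepsilon}}\,m'Lg\mu^2=o(m'Lg\mu^2).$$
Apply Markov's inequality over $(J,\Lambda)$. With probability $1-o(1)$, the squared error in column $J$ is at most $k\mu^2/4$, and its part on block $\Lambda$ is at most $g\mu^2/100$.

Let $A$ be the set of columns of $Z$ whose estimated coefficient for response $J$ has magnitude at least $\mu/2$. Each misclassified column contributes at least $\mu^2/4$ to the error. So $A$ misses at most $0.04g$ elements of $\operatorname{supp}\xi$ and contains at most $k$ other elements. Lemma 5.7 now gives a test with error $o(1)$ in both cases, contradicting Assumption 4.7.

**Step 3: the precision matrix.** Repeat the construction with $L=1$ and $D=d-(m'-1)g$, with one change. Independently with probability $1/2$, replace each simulated response in $[m']$ and its block by independent standard normal variables, before scaling.

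Let the input be planted with probability $1/2$. Then $J$ is again independent of the model and the data. We have $\Omega^*_{JJ}=1$ for a null input and $\Omega^*_{JJ}=1+a/\zeta$ for a planted one, where $a/\zeta\ge\tau/(3g)$. The second bound in (4.4) is $o(m'\tau^2/g^2)$. If the estimator achieves it, Markov's inequality over $J$ gives $|\widehat\Omega_{JJ}-\Omega^*_{JJ}|<a/(2\zeta)$ with probability $1-o(1)$. Thresholding $\widehat\Omega_{JJ}$ then contradicts Assumption 4.7. □

*Proof of Proposition 4.9.* In Lemma 5.6 take $g=k$, $L=1$ and $\zeta=1/(1+km)$, so that $a/\zeta=m$. Given an input $(\mathbf y,Z)$ with $D=d$, set $X=Z$. Form each of the $m$ responses by adding independent standard normal noise to $\mathbf y$.

In the planted case, $\Sigma_X=I-\beta\xi\xi^\top/(k+1)\succeq I/(k+1)$ and $\Sigma_X^{-1}=I+\frac m{m+1}\xi\xi^\top$. By Lemma 5.6(ii), every column of $W^*$ equals $\frac m{m+1}\xi$, and $\Sigma^*=I+\mathbf 1\mathbf 1^\top/(m+1)$. So the model has $\tau=k+1$ and $\theta=\nu=2$.

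If the stated error bound holds, the average column of $\widehat W$ has squared error at most $k/\log n$. Thresholding its magnitudes at $1/4$ recovers $\operatorname{supp}\xi$ with $o(k)$ mistakes. Lemma 5.7 again contradicts Assumption 4.7. □

## 6 Conclusions

With polynomially many responses, an efficient algorithm removes the condition number of the design from the estimation error of both $W^*$ and $\Omega^*$, without any structure linking the responses. With few responses this is impossible under Assumption 4.7, although the minimax rate per response is unchanged.

The algorithm uses large semidefinite programs, and we make no claim about its practical speed. We do not know whether the factor $n^\varepsilon$ can be removed in polynomial time. The exact number of responses required, between about $\tau^2d/k$ and $n^2(d/k)^{1/\varepsilon}\log n$, is also open.

## A Proof of Technical Lemmas in Section 5

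### A.1 Proof of Lemma 5.1

A functional $\tilde{\mathbb E}\in\mathcal P_q$ is determined by the matrix $H=\tilde{\mathbb E}[u^{\otimes p}(u^{\otimes p})^\top]$. The possible $H$ are the positive semidefinite matrices of trace one in which entries corresponding to the same monomial are equal. This is a compact set defined by semidefinite constraints. Moreover
$$0\le\tilde{\mathbb E}\langle u,r\rangle^q=(r^{\otimes p})^\top Hr^{\otimes p}\le\|r\|_2^q,$$
so $N_q(R)\le\|R\|_{2,q}\le\|R\|_F$.

Fix $\tilde{\mathbb E}$ and let $F(R)=\sum_j\tilde{\mathbb E}\langle u,r_j\rangle^q$. Its second derivative in a direction $V\in\mathbb R^{n\times m}$ is
$$q(q-1)\sum_j\tilde{\mathbb E}\big(\langle u,r_j\rangle^{p-1}\langle u,v_j\rangle\big)^2\ge0 .$$
So $F$ is convex, nonnegative, even and homogeneous of degree $q$. Thus $F^{1/q}$ is the gauge of the symmetric convex set $\{F\le1\}$, which is a seminorm. As a maximum of seminorms, $N_q$ is a seminorm.

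Evaluation at a unit vector belongs to $\mathcal P_q$. Hence $\sum_j\langle x,r_j\rangle^q\le\|x\|_2^qN_q(R)^q$ for all $x\in\mathbb R^n$, and $N_q$ is a norm. Finally, Hölder's inequality gives $\|z\|_{(2k)}\le(2k)^{1/2-1/q}\|z\|_q$. Exchanging the order of summation,
$$\sum_j\|Mr_j\|_{(2k)}^q\le(2k)^{q/2-1}\sum_i\sum_j\langle M_i,r_j\rangle^q\le\kappa_q(M)^qN_q(R)^q.\qquad\square$$

### A.2 Proof of Lemma 5.2

First let $G\in\mathbb R^{n\times m}$ have independent standard normal entries, with columns $g_j$. The tensors $\phi_j=g_j^{\otimes p}$ lie in the space of symmetric tensors of order $p$, whose dimension is at most $n^p$. Let $K=\mathbb E\phi_1\phi_1^\top$ on this space. For a symmetric tensor $A$, the degree-$p$ Hermite component of $\langle A,\phi_1\rangle$ has second moment $p!\|A\|_F^2$ and is orthogonal to the lower components. Hence $K\succeq p!\,I$.

The matrices
$$Q_j=K^{-1/2}\phi_j\phi_j^\top K^{-1/2}\,\mathbf 1\{\|g_j\|_2^2\le4n\}$$
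are independent and positive semidefinite. They satisfy $\|Q_j\|_2\le B:=(4n)^p/p!$ and $\sum_j\mathbb EQ_j\preceq mI$. Put
$$s=2m+B\log(2n^{p+1})\le C4^p\bar m .$$
By Lemma B.2, $\sum_jQ_j\preceq sI$ with probability at least $1-1/(2n)$. By Gaussian concentration and (4.1), all the indicators equal one with probability at least $1-me^{-n/2}\ge1-1/(2n)$.

On both events, $sK-\sum_j\phi_j\phi_j^\top\succeq0$. Therefore
$$s\,(q-1)!!\,\|u\|_2^q-\sum_j\langle u,g_j\rangle^q=(u^{\otimes p})^\top\Big(sK-\sum_j\phi_j\phi_j^\top\Big)u^{\otimes p}$$
is a sum of squares of homogeneous polynomials of degree $p$. Applying any $\tilde{\mathbb E}\in\mathcal P_q$ gives $N_q(G)^q\le s(q-1)!!\le sq^p$. Thus $\sqrt\nu\,N_q(G)\le\lambda_1/2$ if $C_1$ is large enough.

Finally, $\sqrt\nu G$ has the law of $E+E'$, where $E'$ is independent of $E$ and has i.i.d. rows $N(0,\nu I-\Sigma^*)$. The set $\{N_q\le\lambda_1/2\}$ is symmetric and convex. By Lemma B.3, $E$ lies in it with at least the probability that $\sqrt\nu G$ does. □

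### A.3 Proof of Lemma 5.3

Write $X=G\Sigma_X^{1/2}$ with $G$ standard Gaussian, and let $H=G^\top G/n-I$. For $A,A'\subseteq[d]$ of size $2k$, the subspace $\Sigma_X^{-1/2}\mathbb R^A+\Sigma_X^{1/2}\mathbb R^{A'}$ has dimension at most $4k$. Apply Lemma B.1 with $\delta=1/(8\sqrt\tau)$ to each of these subspaces. With probability at least $1-2d^{4k}e^{-cn/\tau}\ge1-1/d$, the compression of $H$ to every one of them has norm at most $\delta$.

On this event, for $2k$-sparse $u$ and $v$,
$$|u^\top(MX-I)v|=\big|(\Sigma_X^{-1/2}u)^\top H\,(\Sigma_X^{1/2}v)\big|\le\delta\sqrt\tau\,\|u\|_2\|v\|_2,$$
which is (5.2). Similarly, $\|Xv\|_2^2\le(1+\delta)n\,v^\top\Sigma_Xv$ and
$$\|M^\top u\|_2^2=\|G\Sigma_X^{-1/2}u\|_2^2/n^2\le(1+\delta)\,u^\top\Sigma_X^{-1}u/n .$$
Taking $u$ to be a coordinate vector gives (5.3). □

### A.4 Proof of Lemma 5.4

We first record a standard property of hard thresholding: for $k$-sparse $w$ and any $v$,

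$$\|\mathrm{HT}_k(w+v)-w\|_2\le2\|v\|_{(2k)}. \tag{A.1}$$

Indeed, let $z=w+v$ and $\widehat w=\mathrm{HT}_k(z)$, and let $A$ be the union of the supports of $w$ and $\widehat w$. We have $\|\widehat w-z\|_2\le\|w-z\|_2$, and both $w$ and $\widehat w$ vanish outside $A$. So $\|\widehat w-z_A\|_2\le\|w-z_A\|_2=\|v_A\|_2$, and the triangle inequality gives (A.1).

Let $V=W^{(t+0.5)}-W^*$. The matrix $W^*$ is feasible, and the columns of $W^*-W^{(t)}$ are $2k$-sparse. Hence $\|W^{(t+0.5)}-W^{(t)}\|_{*,q}\le\|W^*-W^{(t)}\|_{*,q}=\rho_t$. By the triangle inequality in each of the two norms,
$$\|V\|_{*,q}\le2\rho_t,\qquad N_q(XV)\le2\lambda_1 .$$
The unit ball of $\|\cdot\|_*$ is the convex hull of sparse unit vectors, so (5.2) implies $\|(MX-I)v\|_{(2k)}\le\|v\|_*/8$ for every $v\in\mathbb R^d$. Using (5.1),
$$\|V\|_{(2k),q}\le\|MXV\|_{(2k),q}+\tfrac18\|V\|_{*,q}\le2\kappa_q(M)\lambda_1+\tfrac14\rho_t .$$
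By (A.1), $\rho_{t+1}\le2\|V\|_{(2k),q}$, which proves the claim. □

### A.5 Proof of Lemma 5.5

Let $h_t=\|\Omega^{(t)}-\Omega^*\|_F$ and $\Delta=\Omega^{(t+0.5)}-\Omega^*$. The function $-\log|\Omega|+\operatorname{tr}(S\Omega)$ is $\nu^{-2}$-strongly convex on the feasible set, and its gradient at $\Omega^*$ is $S-\Sigma^*$. Comparing the objective at $\Omega^{(t+0.5)}$ and at $\Omega^*$,
$$\frac{\|\Delta\|_F^2}{2\nu^2}\le\lambda_2\Big(\|\Delta\|_{1,2}+\|\Omega^*-\Omega^{(t)}\|_{1,2}-\|\Omega^{(t+0.5)}-\Omega^{(t)}\|_{1,2}\Big)\le2\lambda_2\|\Omega^*-\Omega^{(t)}\|_{1,2}\le2\lambda_2\sqrt{2k'}\,h_t .$$
Put $h^*=16\nu^2\lambda_2\sqrt{2k'}$. By (A.1) with $k'$ in place of $k$,
$$h_{t+1}\le2\|\Delta\|_F\le\sqrt{h^*h_t}\le(h^*+h_t)/2 .$$
Induction gives $h_t\le2^{-t}h_0+h^*$, and then $2\|\widehat\Omega-\Omega^*\|_F\le2^{-T}h_0+h^*$. Since $h_0\le\nu\sqrt m$, the claim follows. □

### A.6 Proof of Lemma 5.6

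Since $ag=1-\zeta$, we have $\beta/(g+1)=a/(1+a)$. Direct computation gives
$$\operatorname{Var}(y)=1-\frac a{1+a},\qquad\operatorname{Cov}(z_\ell,y)=\frac{a}{1+a}\xi_\ell,\qquad\operatorname{Cov}(z_\ell)=I-\frac a{1+a}\xi_\ell\xi_\ell^\top,$$
which is (i).

Let $K$ be block diagonal with blocks $I-a\xi_\ell\xi_\ell^\top$. Its eigenvalues lie in $\{\zeta,1\}$, the blocks of $K^{-1}$ are $I+(a/\zeta)\xi_\ell\xi_\ell^\top$, and $K^{-1}\xi=\xi/\zeta$. The quadratic form in the joint density of $(y,z)$ is
$$(1+a)y^2+(z-ay\xi)^\top K^{-1}(z-ay\xi)=P_Ly^2-2(a/\zeta)\,y\,\xi^\top z+z^\top K^{-1}z,$$
which gives (ii). Finally, $\operatorname{Cov}(z)=K+a^2\xi\xi^\top/(1+a)$. The second term is positive semidefinite with norm at most $a^2Lg\le L/g$, so $\operatorname{Cov}(z)^{-1}\preceq K^{-1}$ and (iii) follows. □

### A.7 Proof of Lemma 5.7

In the null case, apply Lemma B.1 with $\delta=1/4$ and take a union bound over all sets of size at most $2k$. With probability $1-o(1)$, every such set has $\lambda_{\min}(Z_A^\top Z_A/n)\ge3/4$.

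In the planted case, $g=o(n)$. By Lemma B.1, with probability $1-o(1)$ the sample covariance of the $g$ columns in $\operatorname{supp}\xi$ is at most twice their population covariance. Let $u$ be the unit vector proportional to the restriction of $\xi$ to $A$. For large $g$, its population variance is at most $1-0.96\beta g/(g+1)\le1/5$. Hence $\lambda_{\min}(Z_A^\top Z_A/n)\le2/5$. □

## B Additional Auxiliary Lemmas

**Lemma B.1** (Vershynin, 2010, Corollary 5.35). Let $G\in\mathbb R^{n\times r}$ be standard Gaussian, $\delta\in(0,1]$ and $n\ge Cr/\delta^2$. Then $\|G^\top G/n-I\|_2\le\delta$ with probability at least $1-2e^{-cn\delta^2}$.

**Lemma B.2** (Matrix Chernoff; Tropp, 2012). Let $Q_j$ be independent positive semidefinite $N\times N$ matrices with $\|Q_j\|_2\le B$ and $\|\sum_j\mathbb EQ_j\|_2\le\mu$. Then
$$\mathbb P\Big(\Big\|\sum_jQ_j\Big\|_2\ge s\Big)\le N\exp\Big(\frac{(e-1)\mu-s}{B}\Big).$$

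**Lemma B.3** (Anderson, 1955). If $U$ is a centered Gaussian vector and $\mathcal K$ is a symmetric convex set, then $\mathbb P(U+x\in\mathcal K)\le\mathbb P(U\in\mathcal K)$ for every $x$.

**Lemma B.4** (Fano; Duchi and Wainwright, 2013). Let $U$ be uniform on a finite metric space $\mathcal U$ in which every ball of radius $r$ has at most $B<|\mathcal U|$ points. For any estimate $\widehat U$ based on data $\mathcal D$,
$$\mathbb P\big(\operatorname{dist}(\widehat U,U)\le r\big)\le\frac{I(U;\mathcal D)+\log2}{\log(|\mathcal U|/B)}.$$
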